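# Parameter-robust Block Preconditioners for Mixed-dimensional Flow on Non-matching Quasi-uniform Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the flux-mortar discretization of flow in fractured porous media, the rock, the fractures and the mortars may be meshed independently. The block preconditioners of Budiša and Hu are robust once their two diagonal blocks can be inverted robustly. We ask whether this is possible, and at what cost, when the grids do not match. We consider shape-regular quasi-uniform grids and isotropic permeabilities that are constant on each subdomain.

For grids of comparable size, a diagonal flux block and a graph Laplacian pressure block can be robust if and only if two inf-sup conditions hold: the usual mortar condition, and a reverse condition between the mortar and fracture grids. We then construct blocks that need neither condition. The resulting condition number is bounded independently of the mesh sizes, their ratios, the permeabilities and the apertures.

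For every fixed polyhedral network in two or three dimensions, setup and application take $O(N)$ arithmetic operations for $N$ unknowns, provided no mortar grid is finer than the grid on its higher-dimensional side by more than a fixed factor. The fracture mesh sizes are unrestricted. Under stronger restrictions on the mesh sizes, we also treat arbitrarily rough fracture coefficients and, separately and up to logarithmic factors, any number of well-shaped subdomains of comparable size.

## 1 Introduction

Simulations of geothermal reservoirs and underground storage sites must account for fractures whose conductivities differ from that of the rock by many orders of magnitude. Reduced models describe the fractures and their intersections as lower-dimensional subdomains. In the discretizations of [3, 17] these subdomains communicate only through a mortar flux, so each of them can be meshed on its own. Every interface then carries three grids: the trace of the higher-dimensional grid, the mortar grid, and the lower-dimensional grid.

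Solvers for such systems are less well understood. Budiša and Hu [7] proved that block diagonal and block triangular preconditioners are robust, given spectrally equivalent approximations of the flux matrix $A$ and of a lumped Schur complement $S=BD_A^{-1}B^T$. They suggest diagonal scaling for the former and standard multigrid for the latter. Their experiments use matching grids, where $S$ is a graph Laplacian, and they expect similar behavior on general grids.

Other approaches include geometric multigrid [1], auxiliary space preconditioners on matching grids [6], and approximate block factorizations whose robustness is demonstrated numerically [12]. The two-level theory of [8] treats strong interface couplings, given a subspace splitting adapted to the kernel of the coupling. For mortar methods without fracture unknowns, optimal and nearly optimal solvers are known under an inf-sup condition on the mortar space [15, 20]. We are not aware of a solver for the three-grid coupling that is proved to be both parameter-robust and of linear cost.

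In this paper we ask what becomes of the two blocks when the grids do not match. We work with shape-regular quasi-uniform grids and, except in Theorem 4.8, with one scalar coefficient per subdomain and per interface.

The first part of the answer is negative. Let $\alpha$ measure how well the trace grids detect mortar functions, and let $\beta$ measure how well the mortar grids detect fracture pressures. For grids of comparable size and the worst parameters, the best diagonal approximation of $A$ has condition number of order $\alpha^{-2}$. For the best graph Laplacian approximation of $S$, the order lies between $\beta^{-2}$ and $(\alpha\beta)^{-2}$ (Theorem 4.2). If a fracture grid has more cells than an adjacent trace grid, then $\alpha\beta=0$ for every mortar grid. Exact solves in the fractures do not always repair the graph Laplacian (Proposition 5.1).

The second part is positive. We replace the energy inside each subdomain by a diagonal multilevel form and leave every coupling term unchanged. This is a uniform spectral equivalence, whatever the relation between the grids (Theorem 4.5). The coupled part of the new system is essentially two-dimensional and can be factored directly. For a fixed network the total cost is $O(N)$ whenever each mortar grid has at most a constant times as many cells as its trace grid (Theorem 4.7). There is no logarithmic loss, and no monotonicity condition on the coefficients of the kind needed by standard multilevel methods [19]. Theorems 4.8 and 4.9 treat rough fractures and large networks.

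The tools are classical: multilevel norm equivalences [4, 5, 18], generating systems [11], fictitious spaces [16, 22] and nested dissection [10]. For large networks we also use a non-overlapping Schwarz splitting of the type analyzed in [9], and Kuznetsov's idea of an inner Chebyshev iteration confined to the interfaces [15].

Section 2 describes the model and its discretization, and Section 3 recalls the preconditioning framework. Section 4 contains the main results. Section 5 works out three examples, and Section 6 concludes.

## 2 Preliminaries

Let a polytope in $\mathbb R^n$, $n=2,3$, be decomposed into $J$ flat, relatively open subdomains $\Omega_i$ of dimensions $0\le d_i\le n$. Those with $d_i=n$ form the rock. An interface $e=(i,j)$ is a copy $\Gamma_e$ of $\Omega_j$ in the boundary of $\Omega_i$, where $d_i=d_j+1$. The two sides of a fracture are different interfaces, and every lower-dimensional subdomain carries at least one interface.

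The rest of $\partial\Omega_i$ has either a no-flow condition or a pressure condition. We denote the pressure boundary by $\partial_D$ and assume that every subdomain is linked to it by a chain of interfaces. The equations are

$$
u_i=-K_i\nabla p_i,\qquad \nabla\cdot u_j-\sum_{e=(i,j)}\lambda_e=F_j,\qquad u_i\cdot\nu=\lambda_e=\tau_e(p_i-p_j)\ \text{ on }\Gamma_e .
$$

Points carry no flux $u$ and have measure one. The *parameters* are arbitrary positive numbers $K_i$ and $\tau_e$. In the notation of [7], $\tau_e=K_\nu/\gamma$ is the normal permeability divided by the aperture.

We make two assumptions.

**(A1)** Each subdomain of positive dimension has a conforming triangulation into boundedly many shape-regular *macro simplices* of diameter comparable to $H$, connected through facets inside the subdomain. Slits are allowed. Each subdomain takes part in boundedly many interfaces.

**(A2)** Each subdomain and each interface has its own conforming, shape-regular, quasi-uniform simplicial grid. The grid $\mathcal T_i$ of $\Omega_i$ has size $h_i$, and the interfaces and boundary parts in $\partial\Omega_i$ are unions of its facets.

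**Remark 2.1.** Every fixed polyhedral network satisfies (A1). The grids need not refine the macro simplices, and (A2) imposes no relation between different grids.

The constants in $\lesssim$ and $\simeq$ depend only on the constants in (A1), (A2) and in any further hypothesis of the statement at hand. They never depend on the parameters. We write $\|\cdot\|$ for $L^2$ norms and $X[v]=\langle Xv,v\rangle$ for quadratic forms.

### 2.1 Discretization

Let $Q_i$ be the piecewise constants on $\mathcal T_i$, and let $Q_h=\prod_iQ_i$. On an interface $e=(i,j)$, let $\Sigma_e$ and $\Lambda_e$ be the piecewise constants on the trace of $\mathcal T_i$ and on the mortar grid. Denote the $L^2$ projections onto them by $\widehat\Pi_e$ and $\Pi_e$.

The flux space $W_h$ consists of the pairs $w=(u,\lambda)$ with $u_i\in\mathbb{RT}_0(\mathcal T_i)$ and $\lambda_e\in\Lambda_e$ that satisfy the no-flow condition and $u_i\cdot\nu=\widehat\Pi_e\lambda_e$ on $\Gamma_e$. Its degrees of freedom are the mortar values and the fluxes through interior and pressure-boundary facets. The forms

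$$
A[w]=\sum_i\|K_i^{-1/2}u_i\|^2+\sum_e\|\tau_e^{-1/2}\lambda_e\|^2,\qquad
\langle Bw,q\rangle=-\sum_i(\nabla\cdot u_i,q_i)+\sum_{e=(i,j)}(\lambda_e,q_j)
$$

define the system matrix

$$
\mathcal A=\begin{pmatrix}A&B^T\\ B&0\end{pmatrix}
$$

of order $N$. Up to the sign of the second row, this is the matrix of [7].

Let $U_f$ be the total flux through a facet $f$. Replacing each element mass matrix by its diagonal gives

$$
D_A[w]=\sum_f t_f^{-1}U_f^2+\sum_e\|\tau_e^{-1/2}\lambda_e\|^2,\qquad t_f\simeq K_i|f|/h_i\ \text{ for facets of }\mathcal T_i .
$$

**Lemma 2.1** ([7, Lemma 4.1]). *$A\simeq D_A$.*

The proof is elementwise. It does not use matching grids, and it only needs the permeability to be a constant scalar on each cell. On non-matching grids, however, $D_A$ need not be diagonal, because $U_f=\int_f\lambda_e$ may involve several mortar cells.

### 2.2 Discrete inequalities

For $q\in Q_i$ put $|q|_i^2=\sum_f t_f[q]_f^2$, where $[q]_f$ is the jump across an interior facet $f$. For a boundary facet, $q_f$ denotes the value in the adjacent cell. These values define $\operatorname{tr}q\in\Sigma_e$.

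Let $v$ be a discontinuous piecewise linear function on a shape-regular quasi-uniform grid of $\Omega_i$ of size $\ell$. Averaging at the vertices, separately on each facet-connected part of a vertex star, gives a piecewise linear $\mathcal Iv\in H^1(\Omega_i)$ with

$$
\|v-\mathcal Iv\|^2\lesssim \ell\sum_{f\text{ interior}}\|[v]\|_f^2; \tag{2.1}
$$

see [13]. With an inverse inequality, we obtain for $q\in Q_i$

$$
\|\nabla\mathcal Iq\|^2+h_i^{-2}\|q-\mathcal Iq\|^2\lesssim K_i^{-1}|q|_i^2. \tag{2.2}
$$

By (A1), the scaled Poincaré and trace inequalities hold in $H^1(\Omega_i)$. Applying them to $\mathcal Iq$, and writing $\bar q$ for the mean of $q$, gives

$$
K_iH^{-2}\|q-\bar q\|^2\lesssim|q|_i^2,\qquad
\sum_{f\subset\partial\Omega_i}t_fq_f^2\lesssim\frac H{h_i}\Big(|q|_i^2+K_iH^{-2}\|q\|^2\Big). \tag{2.3}
$$

## 3 Block preconditioners

We recall the results on which the construction rests. Put $S=BD_A^{-1}B^T$, and let $\kappa$ denote the ratio of the largest to the smallest modulus of an eigenvalue.

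**Theorem 3.1** ([7, Theorem 4.5]). *If $H_w\simeq A^{-1}$ and $H_p\simeq S^{-1}$ are symmetric positive definite, then $\mathcal M_D=\operatorname{diag}(H_w,H_p)$ satisfies $\kappa(\mathcal M_D\mathcal A)\lesssim1$.*

Preconditioned MINRES then reduces the residual by a factor $\varepsilon$ in $O(\log(1/\varepsilon))$ steps. We build $H_p$ with the fictitious space lemma.

**Lemma 3.2** ([16, 22]). *Let $X$ and $\widetilde X$ be symmetric positive definite on spaces $Z$ and $Y$, and let $\mathcal R:Y\to Z$ be linear. Suppose that $X[\mathcal Ry]\le c_1\widetilde X[y]$ for all $y$, and that every $z$ has a preimage $y$ with $\widetilde X[y]\le c_0X[z]$. Then*

$$
c_0^{-1}X^{-1}\le\mathcal R\widetilde X^{-1}\mathcal R^T\le c_1X^{-1}.
$$

We also need three facts about solvers.

* **Quasi-definite matrices** [21]. A symmetric matrix $\begin{pmatrix}G&C^T\\ C&-\Delta\end{pmatrix}$ is *quasi-definite* if $G$ and $\Delta$ are positive definite. All its principal submatrices are nonsingular, so it admits Gaussian elimination in any order.
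* **Chebyshev iteration** [2]. If $P$ and $X$ are symmetric positive definite and the spectrum of $PX$ lies in a known interval $[a,b]$ with $a>0$, then $O(\sqrt{b/a})$ Chebyshev steps define a symmetric operator between $\frac12X^{-1}$ and $\frac32X^{-1}$.
* **Graph Laplacians** [14]. For a connected graph with $k$ edges and arbitrary positive weights, a randomized algorithm computes, in expected time $O(k\log^3k)$, a Cholesky factorization with $O(k\log^3k)$ nonzeros. With high probability its product lies between $\frac12$ and $\frac32$ times the Laplacian.

Operation counts refer to exact arithmetic, with rounding to an integer counted as one operation. The overlap measures of the cells are part of the input. There are $O(N)$ of them, since each cell of the finer of two grids meets boundedly many cells of the coarser one.

## 4 Robust Preconditioners for Non-matching Grids

### 4.1 The pressure block

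The block of $D_A$ that belongs to an interface $e=(i,j)$ is

$$
a_e[\lambda]=\sum_{f\subset\Gamma_e}t_f^{-1}\Big(\int_f\lambda\Big)^2+\|\tau_e^{-1/2}\lambda\|^2
\simeq\frac{h_i}{K_i}\|\widehat\Pi_e\lambda\|^2+\tau_e^{-1}\|\lambda\|^2. \tag{4.1}
$$

Outside these blocks $D_A$ is diagonal. Define

$$
\alpha_e=\min_{0\ne\lambda\in\Lambda_e}\frac{\|\widehat\Pi_e\lambda\|}{\|\lambda\|},\qquad
\beta_e=\min_{0\ne p\in Q_j}\frac{\|\Pi_ep\|}{\|p\|},\qquad
\omega_e=\Big(\frac1{\tau_e}+\frac{h_i}{K_i}\Big)^{-1},
$$

and let $\alpha=\min_e\alpha_e$ and $\beta=\min_e\beta_e$. A lower bound on $\alpha$ is the mortar condition of [3]. We call a lower bound on $\beta$ the *reverse mortar condition*. On matching grids, $\alpha=\beta=1$.

**Lemma 4.1.** *With $s_e[v]=\max_{\lambda\in\Lambda_e}\{2(\lambda,v)-a_e[\lambda]\}$, we have*

$$
S[q]=\sum_i|q_i|_i^2+\sum_{f\subset\partial_D}t_fq_f^2+\sum_{e=(i,j)}s_e[\operatorname{tr}q_i-q_j], \tag{4.2}
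$$

$$
\omega_e\|\Pi_ev\|^2\lesssim s_e[v]\lesssim\min\{\tau_e,\alpha_e^{-2}\omega_e\}\,\|\Pi_ev\|^2. \tag{4.3}
$$

*Proof.* We have $S[q]=\max_w\{-2\langle Bw,q\rangle-D_A[w]\}$. Since $\operatorname{tr}q_i\in\Sigma_e$, the divergence theorem gives

$$
-\langle Bw,q\rangle=\sum_{f\text{ interior}}U_f[q]_f+\sum_{f\subset\partial_D}U_fq_f+\sum_e(\lambda_e,\operatorname{tr}q_i-q_j).
$$

The maximization therefore splits over facets and interfaces, which proves (4.2). By (4.1),

$$
\max\{\tau_e^{-1},\alpha_e^2\omega_e^{-1}\}\|\lambda\|^2\lesssim a_e[\lambda]\lesssim\omega_e^{-1}\|\lambda\|^2,
$$

and (4.3) follows. ∎

If $S[q]=0$, then $q$ is constant on each subdomain, and the constants agree across interfaces and vanish at $\partial_D$. Thus $S$ is positive definite for all grids.

### 4.2 Diagonal and graph Laplacian blocks

A *Stieltjes matrix* is a symmetric positive definite matrix with nonpositive off-diagonal entries. Grounded graph Laplacians of any sparsity are Stieltjes matrices, and the class is closed under Schur complements. For given grids define

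$$
\kappa_w=\sup_{\text{parameters}}\ \inf_{M>0\text{ diagonal}}\kappa(M^{-1}A),\qquad
\kappa_p=\sup_{\text{parameters}}\ \inf_{M\text{ Stieltjes}}\kappa(M^{-1}S).
$$

Note that $M$ may depend on the parameters.

**Theorem 4.2.** *Assume (A1), (A2), and that all grids have size comparable to $h$. Then, with $1/0=\infty$,*

$$
\kappa_w\simeq\alpha^{-2},\qquad \beta^{-2}\lesssim\kappa_p\lesssim\alpha^{-2}\beta^{-2}.
$$

*Hence $\kappa_w$ and $\kappa_p$ are both bounded on a family of such grids if and only if $\alpha$ and $\beta$ are both bounded away from zero.*

*Proof. Lower bounds.* A Stieltjes matrix satisfies $M[|v|]\le M[v]$, where $|v|$ is taken entrywise; this is the first Beurling–Deny criterion. For positive definite $X$ it follows that

$$
\kappa(M^{-1}X)\ge X[|v|]/X[v]. \tag{4.4}
$$

Next, let $\Pi$ be the projection onto the piecewise constants of one grid on $\Gamma_e$, and let $v\ge0$ be piecewise constant on another. For a cell $T$ of the latter, $\Pi1_T$ is nonnegative, has integral $|T|$, and has support of measure $\lesssim|T|$. Therefore

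$$
\|\Pi v\|^2\ge\sum_Tv_T^2\|\Pi1_T\|^2\gtrsim\|v\|^2. \tag{4.5}
$$

Let $\lambda$ attain $\alpha_e$, set all other flux degrees of freedom to zero, and let $\tau_e\to\infty$. Lemma 2.1, (4.1), (4.4) and (4.5) give $\kappa_w\gtrsim\alpha_e^{-2}$.

Let $p\in Q_j$ attain $\beta_e$, and extend it by zero. Take $\tau_e=1$ and $K_i=h_i$, and set all other parameters equal to $\varepsilon$. By Lemma 4.1 and (4.5),

$$
S[p]\lesssim\beta_e^2\|p\|^2+O(\varepsilon),\qquad S[|p|]\gtrsim\|p\|^2.
$$

Letting $\varepsilon\to0$ in (4.4) gives $\kappa_p\gtrsim\beta_e^{-2}$.

*Upper bounds.* Replacing each $a_e[\lambda]$ in $D_A$ by the diagonal form $\omega_e^{-1}\|\lambda\|^2$ shows that $\kappa_w\lesssim\alpha^{-2}$.

Define $S_0$ by replacing each interface term in (4.2) by

$$
\omega_e\|\operatorname{tr}q_i-q_j\|^2=\omega_e\sum_{f\subset\Gamma_e}\sum_{T\in\mathcal T_j}|f\cap T|\,(q_f-q_T)^2 .
$$

This is a grounded graph Laplacian, and $S\lesssim\alpha^{-2}S_0$ by (4.3).

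For the converse, put $v=\operatorname{tr}q_i$ and let $P_j$ be the projection onto $Q_j$. Applying the definition of $\beta_e$ to $P_jv-q_j$ gives

$$
\|v-q_j\|\le(1+\beta_e^{-1})\|v-P_jv\|+\beta_e^{-1}\|\Pi_e(v-q_j)\|.
$$

If $d_j=0$, then $v=P_jv$. Otherwise let $u=\mathcal Iq_i$. The Poincaré inequality on the cells of $\mathcal T_j$, inverse trace inequalities and (2.2) yield

$$
\|v-P_jv\|^2\lesssim\|v-u\|_{\Gamma_e}^2+h^2\|\nabla u\|_{\Gamma_e}^2\lesssim hK_i^{-1}|q_i|_i^2 .
$$

Since $\omega_e\le K_i/h_i$, summing over the interfaces and using (4.3) gives $S_0\lesssim\beta^{-2}S$. ∎

**Remark 4.1.** The two conditions together force $\dim Q_j\le\dim\Lambda_e\le\dim\Sigma_e$. If a fracture grid has even one more cell than an adjacent trace grid, no mortar grid satisfies both.

### 4.3 An alternative formulation

We now drop both conditions and allow unrelated mesh sizes. Introduce facet pressures $\pi_e\in\Sigma_e$ and the *coupling energy*

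$$
\mathcal C[q,\pi]=\sum_{f\subset\partial_D}t_fq_f^2+\sum_{e=(i,j)}\Big(\sum_{f\subset\Gamma_e}t_f(q_f-\pi_f)^2+\|\tau_e^{1/2}\Pi_e(\pi_e-q_j)\|^2\Big).
$$

We call the last term the *mortar term*.

**Lemma 4.3.** *$S[q]=\sum_i|q_i|_i^2+\min_\pi\mathcal C[q,\pi]$.*

*Proof.* Fix $e$. For $\lambda\in\Lambda_e$ and $U_f=\int_f\lambda$,

$$
(\lambda,\operatorname{tr}q_i-q_j)=\sum_{f\subset\Gamma_e}U_f(q_f-\pi_f)+(\lambda,\Pi_e(\pi_e-q_j)).
$$

By Young's inequality, $s_e[\operatorname{tr}q_i-q_j]$ is at most the contribution of $e$ to $\mathcal C$.

Now let $\lambda$ be the maximizer in $s_e$, and set $\pi_f=q_f-U_f/t_f$. The optimality condition for $\lambda$ becomes $\lambda=\tau_e\Pi_e(\pi_e-q_j)$. Both uses of Young's inequality are then equalities. ∎

Next we diagonalize the energies $|\cdot|_i^2$. Let $d_i\ge1$. Refine the macro triangulation of $\Omega_i$ uniformly, with sizes $\ell_l=2^{-l}H$, up to a level $l_i$ with $\ell_{l_i}\simeq h_i$. Let $V_l\subset H^1(\Omega_i)$ be the nested spaces of piecewise linear functions. Let $R:V_{l_i}\to Q_i$ be evaluation at the barycenters of the cells of $\mathcal T_i$.

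The family $\Phi_i\subset Q_i$ consists of

* the functions $\varphi=R\psi$, for the nodal basis functions $\psi$ of each $V_l$, $l\le l_i$, with scale $\ell_\varphi=\ell_l$;
* the indicator functions of the cells of $\mathcal T_i$, with scale $\ell_\varphi=h_i$.

It has $O(\dim Q_i)$ members. For a coefficient vector $c$ put

$$
\Phi_ic=\sum_\varphi c_\varphi\varphi,\qquad \|c\|_i^2=K_i\sum_\varphi\ell_\varphi^{\,d_i-2}c_\varphi^2 .
$$

**Lemma 4.4.**

1. *For all $c$, we have $|\Phi_ic|_i^2+K_iH^{-2}\|\Phi_ic\|^2\lesssim\|c\|_i^2$.*
2. *Every $q\in Q_i$ can be written as $q=\xi+\Phi_ic$ with $\xi\in\mathbb R$ and $\|c\|_i^2\lesssim|q|_i^2$.*

*Proof.* We may take $K_i=1$. On a Lipschitz polytope, the classical multilevel estimates [4, 18] state that, for $v_l\in V_l$ and $u\in H^1$,

$$
\Big\|\nabla\sum_lv_l\Big\|^2+H^{-2}\Big\|\sum_lv_l\Big\|^2\lesssim\sum_l\ell_l^{-2}\|v_l\|^2,\qquad
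\sum_l\ell_l^{-2}\operatorname{dist}_{L^2}(u,V_l)^2\lesssim\|\nabla u\|^2. \tag{4.6}
$$

We first check them on $\Omega_i$, which may have slits. The first follows by summing over the macro simplices.

For the second, let $O$ range over the macro simplices and the unions of two of them that share a facet inside $\Omega_i$. These are uniformly Lipschitz. Let $u_l$ be the elementwise $L^2$ projection of $u$ onto the discontinuous linear functions of level $l$. Subtracting a function of $V_l(O)$ from $u$ does not change the jumps of $u_l$ in $O$. Every interior facet lies inside some $O$, so (2.1) and an inverse trace inequality give

$$
\|u-\mathcal Iu_l\|^2\lesssim\sum_O\operatorname{dist}_{L^2(O)}(u,V_l(O))^2 .
$$

The second estimate on $\Omega_i$ follows from those on the sets $O$.

Each cell of $\mathcal T_i$ meets boundedly many simplices of level $l_i$, and conversely, and all have comparable volume. Hence

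$$
|Rv|_i+h_i^{-1}\|v-Rv\|\lesssim\|\nabla v\|,\qquad v\in V_{l_i}. \tag{4.7}
$$

Part 1 follows from (4.6), (4.7), the $L^2$ stability of the nodal bases, and $|r|_i\lesssim h_i^{-1}\|r\|$ for $r\in Q_i$.

For part 2, let $u=\mathcal Iq$ and let $\xi$ be its mean. Let $v$ be the $L^2$ projection of $u-\xi$ onto $V_{l_i}$. Split $v=\sum_lv_l$ into differences of consecutive $L^2$ projections. Then $\sum_l\ell_l^{-2}\|v_l\|^2\lesssim\|\nabla u\|^2$, by (4.6) and, for $l=0$, the Poincaré inequality. The remainder

$$
r=q-\xi-Rv=(q-u)+(u-\xi-v)+(v-Rv)
$$

satisfies $h_i^{-1}\|r\|\lesssim|q|_i$ by (2.2), (4.6) and (4.7). Expand the $v_l$ in the nodal bases and $r$ in the cell indicators. ∎

Fix a set $I_0$ of subdomains of positive dimension. An element $y$ of the extended space $Y$ consists of a pair $(\xi_i,c_i)$ for each $i\in I_0$, a pressure $q_i$ for each $i\notin I_0$, and the facet pressures $\pi$. Let $\mathcal Ry\in Q_h$ be the pressure obtained by setting $q_i=\xi_i+\Phi_ic_i$ for $i\in I_0$. Define

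$$
E[y]=\sum_{i\in I_0}\|c_i\|_i^2+\sum_{i\notin I_0}|q_i|_i^2+\mathcal C[\mathcal Ry,\pi],
$$

$$
H_p=\mathcal RE^{-1}\mathcal R^T,\qquad H_w=(n+1)^{-1}D_A^{-1}. \tag{4.8}
$$

**Theorem 4.5.** *Assume (A1) and (A2). For every choice of $I_0$, the blocks (4.8) satisfy $H_w\simeq A^{-1}$ and $H_p\simeq S^{-1}$. Consequently $\kappa(\mathcal M_D\mathcal A)\lesssim1$, independently of the parameters, the number of subdomains, the mesh sizes and their ratios.*

*Proof.* Lemma 4.3 and Lemma 4.4(1) give $S[\mathcal Ry]\lesssim E[y]$. If $E[y]=0$, then all $c_i$ and $\mathcal Ry$ vanish, and hence so do all $\xi_i$ and $\pi$. Thus $E$ is positive definite.

Given $q$, take $(\xi_i,c_i)$ from Lemma 4.4(2) and the minimizing $\pi$ from Lemma 4.3. Then $\mathcal Ry=q$ and $E[y]\lesssim S[q]$. Apply Lemma 3.2, Lemma 2.1 and Theorem 3.1. ∎

**Remark 4.2.** The Cauchy–Schwarz inequality on each cell gives $A\le(n+1)D_A$. Thus $\|I-H_wA\|_A\le\rho<1$ uniformly, and the hypotheses of the results on block triangular preconditioners in [7, Section 4.3] hold as well.

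### 4.4 Linear cost for a fixed network

The maps $\mathcal R$ and $\mathcal R^T$ cost $O(N)$ when evaluated level by level. It remains to solve with $E$ and $D_A$. We need a version of nested dissection [10] for unknowns on several scales.

A *layer* of dimension $d$ and scale $\ell$ is a family of closed balls in $\mathbb R^3$ that have radius comparable to $\ell$, have bounded overlap, and all meet one $d$-dimensional affine subspace, its *carrier*.

**Lemma 4.6.** *Let $X$ be symmetric and nonsingular, and let $L\ge1$. Suppose that its unknowns, apart from $O(L)$ exceptional ones, correspond to the balls of layers contained in a cube of side $O(H)$. Assume the following.*

1. *The submatrix of the non-exceptional unknowns is quasi-definite, and two of them are coupled only if their balls meet.*
2. *There are boundedly many carriers, each a line or a plane, and boundedly many layers in each dyadic range of scales.*
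3. *Layers of dimension $d$ have scale at least $H/m_d$, where $1\le m_d\le2^L$.*

*Then $X$ can be factored in $O(m_2^3+(m_1+m_2^2)L^3)$ operations. Each subsequent solve costs $O((m_1+m_2^2)L^2)$.*

*Proof.* Choose Cartesian axes such that every carrier makes an angle $\gtrsim1$ with every coordinate plane. This is possible because the number of carriers is bounded. Enclose the balls in an open axis-parallel cube of side $O(H)$. Assign each non-exceptional unknown to the smallest open dyadic subcube containing its ball. Eliminate the unknowns cube by cube, in order of increasing size. Treat the exceptional unknowns last, with pivoting.

Consider a cube of side $s$ when its turn comes. Its unknowns are coupled to a remaining non-exceptional unknown only directly or through unknowns assigned to its subcubes. The ball of such a remaining unknown therefore meets the cube. It is not contained in a child cube, so it meets one of the six faces or three middle sections. The same holds for the balls assigned to the cube itself.

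By transversality and bounded overlap, each of these nine squares meets $O((1+s/\ell)^{d-1})$ balls of a layer of dimension $d$ and scale $\ell$. Summing over the scales and adding the exceptional unknowns, the frontal matrix has order

$$
b(s)\lesssim m_2s/H+L.
$$

The cube thus costs $O(b(s)^3)$ operations and produces $O(b(s)^2)$ entries of the factors.

Planar layers use $O((H/s)^2)$ cubes of side $s$, and only for $s\gtrsim H/m_2$. Linear layers use $O(H/s)$ cubes, and only for $s\gtrsim H/m_1$. Summation over dyadic $s\lesssim H$ gives both bounds. ∎

**Theorem 4.7.** *Fix the network and assume (A2). Let $I_0$ contain all subdomains of positive dimension, and let $k_d$ be the number of mortar cells of dimension $d$. The blocks (4.8) can be set up deterministically in*

$$
O\big(N+k_2^{3/2}+k_1\log^3N\big)
$$

*operations, and applied in $O(N+(k_1+k_2)\log^2N)$ operations. If $\dim\Lambda_e\lesssim\dim\Sigma_e$ on every interface, in particular if $\alpha>0$, then both costs are $O(N)$. The constants may depend on the network, but not on the parameters or the mesh sizes.*

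*Proof.* Write $E=G+C^T\Delta^{-1}C$. Here $G$ is $E$ without the mortar terms, $(Cy)_\sigma$ is the mean of $\pi_e-q_j$ over the mortar cell $\sigma$, and $\Delta=\operatorname{diag}(1/(\tau_e|\sigma|))$. A solve with $E$ is obtained from a solve with

$$
X=\begin{pmatrix}G&C^T\\ C&-\Delta\end{pmatrix},
$$

which has one multiplier for each mortar cell. Every mesh size is $\gtrsim H/N$, so we can take $L=O(\log N)$.

Call $\varphi\in\Phi_i$ *inner* if it vanishes on all cells that have a boundary facet. Declare the following $O(L)$ unknowns exceptional: the constants $\xi_i$, all unknowns located at points, and the non-inner coefficients of one-dimensional subdomains. On vectors whose exceptional entries vanish, $G[y]=0$ forces $c=0$, then $\mathcal Ry=0$, and then $\pi=0$. The non-exceptional part of $X$ is therefore quasi-definite.

*Step 1: local eliminations.* Inner coefficients of the rock do not occur in $\mathcal C$, so their rows of $X$ are diagonal.

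For $1\le d_j<n$, let $\eta_j$ be the smallest size of a mortar grid on $\Omega_j$. An inner coefficient of $\Omega_j$ with $\ell_\varphi\le\eta_j$ is coupled only to boundedly many multipliers, whose cells lie within distance $O(\eta_j)$ of one another. Eliminating all these coefficients takes $O(N)$ operations and creates couplings only between such nearby multipliers.

*Step 2: nested dissection.* Attach to each remaining non-exceptional unknown a ball around its support, with radius a sufficiently large fixed multiple of its scale. Coupled unknowns then have intersecting balls.

The multipliers, facet pressures and remaining inner coefficients on $\Omega_j$ form layers of dimension $d_j$. Their scales are at least comparable to the size of a mortar or trace grid on $\Omega_j$. The non-inner coefficients of $\Omega_i$ form layers of dimension $d_i-1$ and scale $\gtrsim h_i$, carried by the boundary facets of the macro triangulation. Since $H/h_i\lesssim N^{1/d_i}$, Lemma 4.6 applies with

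$$
m_2\lesssim N^{1/3}+k_2^{1/2},\qquad m_1\lesssim N^{1/2}+k_1 .
$$

This gives the stated bounds, because $k_2\log^3N\lesssim N+k_2^{3/2}$.

*Step 3: assembly and the flux block.* Each cell lies in the support of $O(L)$ members of $\Phi_i$. There are $O(N^{2/3})$ boundary facets, so $G$ is assembled in $O(N)$ operations.

The entries of $C$ are computed from fine to coarse levels by the refinement relation for nodal functions. On each level, the number of entries is at most a constant times the number of functions plus the number of mortar cells. The total is $O(N+(k_1+k_2)L)$.

Each block $a_e$ of $D_A$ is the Schur complement of a quasi-definite matrix with one unknown per mortar cell and one per facet. Lemma 4.6 applies to it with the same $m_1$ and $m_2$.

Finally, $\dim\Lambda_e\lesssim\dim\Sigma_e$ for all $e$ implies $k_2\lesssim N^{2/3}$ and $k_1\lesssim N^{1/2}$. ∎

If the lower-dimensional grids are not much finer than the rock grid, their energies need not be diagonalized. Their coefficients can then be arbitrary.

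**Theorem 4.8.** *Fix the network, assume (A2), and suppose that every mesh size is at least a constant times the smallest rock mesh size. Let the permeability be constant on each rock subdomain. Allow it an arbitrary positive value on each lower-dimensional cell, and allow $\tau_e$ an arbitrary positive value on each mortar cell. With $I_0$ the set of rock subdomains, the blocks (4.8) give $\kappa(\mathcal M_D\mathcal A)\lesssim1$ and can be set up and applied in $O(N)$ operations, uniformly in all these values.*

*Proof.* Lemma 2.1, the identity (4.2) and Lemma 4.3 hold for such coefficients, with the same proofs. The proof of Theorem 4.5 uses the constancy of $K_i$ only for $i\in I_0$. This gives the condition number bound.

In the proof of Theorem 4.7, the cell pressures of each lower-dimensional subdomain now form one layer. Declare one cell of each such subdomain exceptional. Since each grid is connected, $G$ is again positive definite on the non-exceptional unknowns. Lemma 4.6 applies with $m_2\lesssim N^{1/3}$ and $m_1\lesssim N^{1/2}$. ∎

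### 4.5 Networks with many fractures

The cost of the global factorization grows with the number of subdomains. We now avoid it by factoring each fracture separately. The coefficients are again constant on subdomains and interfaces.

**Theorem 4.9.** *Assume (A1) and (A2). Suppose that all rock grids have size comparable to $h$ and all other grids have size $\gtrsim h$. Put $m=2+H/h$. A randomized algorithm constructs blocks that, with high probability, give $\kappa(\mathcal M_D\mathcal A)\lesssim1$. The expected setup cost and the cost of one application are*

$$
O\big(N+m^{1/2}J\log^3J\big),
$$

*with constants independent of $J$ and of the parameters. This is $O(N)$ if $m\ge\log^2J$, and $O(N\log^3N)$ in all cases.*

*Proof.* Let $I_0$ be the set of rock subdomains. The inner coefficients form a decoupled diagonal block of $E$, which we invert directly. The remaining space is the sum of the following subspaces:

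* $Y_c$, containing the non-inner rock coefficients;
* $Y_j$ for each $d_j<n$, containing $q_j$ and the $\pi_e$ with $e=(i,j)$;
* $Y_0$, on which $c=0$ and every $q_i$ and $\pi_e$ is constant.

Let $P$ be the additive preconditioner that uses the diagonal form $m\sum_i\|c_i\|_i^2$ on $Y_c$ and the form $E$ on the other subspaces. We claim that

$$
m^{-1}E^{-1}\lesssim P\lesssim E^{-1}. \tag{4.9}
$$

By (2.3) and Lemma 4.4(1), $E\lesssim m\sum_i\|c_i\|_i^2$ on $Y_c$. Each term of $E$ involves at most two of the spaces $Y_j$. This gives the first hypothesis of Lemma 3.2 with $c_1\lesssim1$.

For the second hypothesis, take $y$ and let $q=\mathcal Ry$. The constants $\xi_i$ are already defined in the rock; put $\xi_j=\bar q_j$ elsewhere. Let $y_0\in Y_0$ have the values $\xi_i$ and $\bar\pi_e$. Let $y_j\in Y_j$ consist of $q_j'=q_j-\xi_j$ and $\pi_e'=\pi_e-\bar\pi_e$. Then $y=c+y_0+\sum_jy_j$. By (2.3) and Lemma 4.4(1),

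$$
\sum_i\sum_{f\subset\partial\Omega_i}t_f(q_f-\xi_i)^2\lesssim mE[y]. \tag{4.10}
$$

The triangle inequality then bounds the terms of $E[y_0]$ on $\partial_D$ by a constant times $mE[y]$. Since $t_f\simeq K_i|f|/h_i$, it also gives

$$
\sum_e\frac{K_i}{h_i}\Big(|\Gamma_e|(\xi_i-\bar\pi_e)^2+\|\pi_e'\|^2\Big)=\sum_e\frac{K_i}{h_i}\|\xi_i-\pi_e\|^2\lesssim mE[y].
$$

The mortar terms split exactly, because $\Pi_e$ preserves constants and means:

$$
\|\Pi_e(\pi_e-q_j)\|^2=|\Gamma_e|(\bar\pi_e-\xi_j)^2+\|\Pi_e(\pi_e'-q_j')\|^2 .
$$

Together with (4.10) and $|q_j'|_j=|q_j|_j$, these estimates cover every term of $E[y_0]+\sum_jE[y_j]$. Also $m\sum_i\|c_i\|_i^2\le mE[y]$. Hence $c_0\lesssim m$, which proves (4.9).

By (4.9), $O(m^{1/2})$ Chebyshev steps give an operator spectrally equivalent to $E^{-1}$. We use it in (4.8), and the bound of Theorem 4.5 persists.

It remains to count operations. Apply Lemma 4.6 separately to each $Y_j$, with multipliers and one exceptional cell as before, and to each $a_e$. Blocks located at points have bounded size. With $L=O(\log m)$, the factorizations cost $O(Jm^n)$ in total, and one round of solves costs $O(Jm^{n-1}\log^2m)$. Multiplication by the coupled part of $E$ costs no more, since it evaluates rock pressures only in boundary cells.

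On $Y_0$, the form $E$ is the Laplacian of a graph with $O(J)$ edges and one grounded vertex. We replace it by the approximate factorization of [14], which changes only the constants in (4.9). The Chebyshev iteration therefore costs

$$
O\big(Jm^{n-1/2}\log^2m+m^{1/2}J\log^3J\big).
$$

The maps $\mathcal R$ and $\mathcal R^T$ are applied only once. By (A1), a fixed fraction of the subdomains are rock subdomains, so $Jm^n\lesssim N$. This proves the cost bound. If $m\ge\log^2J$, then $m^{1/2}\log^3J\le m^2\le m^n$. ∎

## 5 Examples

The following examples show that the obstruction in Theorem 4.2 occurs on simple grids. In each of them the mortar grids equal the trace grids, so $\alpha=1$ and Theorem 4.7 gives a robust solver of linear cost.

### 5.1 Example: grids that differ by one cell

Let a fracture of unit length have $r$ equal cells, and let its mortar grid have $r+1$ equal cells. The node $l/r$ divides a mortar cell in the ratio $l:(r-l)$. Hence

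$$
\|p\|^2-\|\Pi_ep\|^2=\frac1{(r+1)r^2}\sum_{l=1}^{r-1}l(r-l)(p_{l+1}-p_l)^2,\qquad \|p\|^2=\frac1r\sum_{l=1}^rp_l^2 .
$$

The difference operator associated with the first sum maps polynomials in $l$ of degree $k$ to polynomials of degree at most $k$, and multiplies the leading coefficient by $k(k+1)$. Its eigenvalues are therefore $k(k+1)$ for $0\le k<r$, as for the discrete Chebyshev polynomials. It follows that

$$
\beta_e^2=1-\frac{r-1}{r+1}=\frac2{r+1}.
$$

If the other interfaces match, Theorem 4.2 gives $\kappa_p\simeq h^{-1}$, although the ratio of the two mesh sizes tends to one.

### 5.2 Example: a refined fracture grid

Let a two-dimensional fracture grid be one uniform refinement of a mortar grid. Then $\ker\Pi_e\cap Q_j$ has dimension $\frac34\dim Q_j$.

Consider a two-level preconditioner $P=\operatorname{diag}(S)^{-1}+P_c$, where $P_c$ is positive semidefinite with range in a coarse space $Q_c$. Suppose that the restrictions of $Q_c$ to the fracture have dimension less than $\frac34\dim Q_j$. Then some $p\in\ker\Pi_e\cap Q_j$ with $\|p\|=1$ is orthogonal to all of them. For the parameters used in the lower bound on $\kappa_p$, (4.5) gives

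$$
P^{-1}[p]\ge\min_{q\in Q_c}\operatorname{diag}(S)[p-q]\gtrsim1,\qquad S[p]=O(\varepsilon).
$$

The largest eigenvalue of $PS$ is at least one, so $\kappa(PS)\to\infty$ as $\varepsilon\to0$. This holds even if $Q_c$ depends on the parameters. In particular, it holds for every aggregation that halves the number of fracture unknowns.

### 5.3 Example: staggered rock grids

One might hope to repair a graph Laplacian preconditioner by solving exactly in the fractures. This example shows that the obstruction can extend into the rock.

Let the domain be $(-1,1)\times(0,1)$, with one fracture at $x=0$, pressure conditions at $x=\pm1$, and no flow elsewhere. Let $h=1/r$. The interior nodes of the left trace grid are the multiples of $h$, and those of the right trace grid are the odd multiples of $h/2$. The fracture has $2r$ equal cells. Take rock permeability one, $\tau_e\ge h^{-1}$ on both sides, and fracture permeability $K_j\le h^4$.

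**Proposition 5.1.** *In this example, let $P$ be symmetric positive definite, and suppose that its principal submatrix on the rock cells is the inverse of a Stieltjes matrix. Then $\kappa(PS)\gtrsim h^{-1}$. This applies to $P=M^{-1}+P_F$ for every Stieltjes matrix $M$ and every positive semidefinite $P_F$ supported on the fracture.*

*Proof.* We may assume that $h$ is small. Let $S_R$ be the Schur complement of $S$ on the rock cells. Since $S_R^{-1}$ is the rock submatrix of $S^{-1}$, (4.4) gives $\kappa(PS)\ge S_R[|q|]/S_R[q]$ for every nonzero rock pressure $q$.

Set $q=0$ on the right. On a left cell with barycenter $(x,y)$, set $q=(1+x)(y-y_*)$. Choose $y_*\in[0,1]$ so that the trace values $v_1,\dots,v_r$ sum to zero. The rock terms in (4.2) are $O(1)$. Define a fracture pressure by

$$
p_1=p_{2r}=0,\qquad p_{2l}=-p_{2l+1}=2(v_1+\dots+v_l),\quad 1\le l<r .
$$

Its averages are $v_l$ on the left mortar cells and zero on the right ones, so both interface terms vanish. Its values are $O(r)$, so $|p|_j^2\lesssim K_jr^4\le1$. Thus $S_R[q]\lesssim1$.

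The left trace of $|q|$ has mean $\mu\ge\frac14-O(h)$. Both mortar projections preserve means. For any fracture pressure $p$, (4.3) therefore bounds the interface terms from below by a constant times

$$
h^{-1}\big((\mu-\bar p)^2+\bar p^2\big)\ge\frac{\mu^2}{2h}.
$$

Hence $S_R[|q|]\gtrsim h^{-1}$. The last assertion holds because the rock submatrix of $M^{-1}+P_F$ is the inverse of a Schur complement of $M$. ∎

## 6 Conclusions

On quasi-uniform grids of comparable size, diagonal scaling and graph Laplacians supply robust blocks for the preconditioners of [7] exactly when the mortar condition and its reverse both hold. Blocks that keep the coupling exact and diagonalize the subdomain energies need neither condition. For a fixed network they have linear cost, as long as no mortar grid is essentially finer than its trace grid.

These results concern the algebraic system. They do not assert that every choice of grids gives an accurate discretization, and we have not studied rounding errors or carried out numerical experiments. Locally refined grids, strongly anisotropic permeabilities, and large networks with subdomains of very different sizes are not covered.

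## References

1. A. Arrarás, F. J. Gaspar, L. Portero, C. Rodrigo. Monolithic mixed-dimensional multigrid methods for single-phase flow in fractured porous media. arXiv:1811.01264.
2. O. Axelsson. *Iterative Solution Methods*. Cambridge University Press, 1994.
3. W. M. Boon, J. M. Nordbotten, I. Yotov. Robust discretization of flow in fractured porous media. *SIAM J. Numer. Anal.* 56 (2018).
4. F. Bornemann, H. Yserentant. A basic norm equivalence for the theory of multilevel methods. *Numer. Math.* 64 (1993).
5. J. H. Bramble, J. E. Pasciak, J. Xu. Parallel multilevel preconditioners. *Math. Comp.* 55 (1990).
6. A. Budiša, W. M. Boon, X. Hu. Mixed-dimensional auxiliary space preconditioners. *SIAM J. Sci. Comput.* 42 (2020).
7. A. Budiša, X. Hu. Block preconditioners for mixed-dimensional discretization of flow in fractured porous media. arXiv:1905.13513 (2019).
8. A. Budiša, X. Hu, M. Kuchta, K.-A. Mardal, L. Zikatanov. Algebraic multigrid methods for metric-perturbed coupled problems. *SIAM J. Sci. Comput.* 46 (2024).
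9. X. Feng, O. A. Karakashian. Two-level additive Schwarz methods for a discontinuous Galerkin approximation of second order elliptic problems. *SIAM J. Numer. Anal.* 39 (2001).
10. A. George. Nested dissection of a regular finite element mesh. *SIAM J. Numer. Anal.* 10 (1973).
11. M. Griebel. Multilevel algorithms considered as iterative methods on semidefinite systems. *SIAM J. Sci. Comput.* 15 (1994).
12. X. Hu, E. Keilegavlen, J. M. Nordbotten. Effective preconditioners for mixed-dimensional scalar elliptic problems. arXiv:2206.03203.
13. O. A. Karakashian, F. Pascal. A posteriori error estimates for a discontinuous Galerkin approximation of second-order elliptic problems. *SIAM J. Numer. Anal.* 41 (2003).
14. R. Kyng, S. Sachdeva. Approximate Gaussian elimination for Laplacians: fast, sparse, and simple. *Proc. FOCS* (2016).
15. Yu. A. Kuznetsov. Efficient iterative solvers for elliptic finite element problems on nonmatching grids. *Russian J. Numer. Anal. Math. Modelling* 10 (1995).
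16. S. V. Nepomnyaschikh. Mesh theorems on traces, normalizations of function traces and their inversion. *Soviet J. Numer. Anal. Math. Modelling* 6 (1991).
17. J. M. Nordbotten, W. M. Boon, A. Fumagalli, E. Keilegavlen. Unified approach to discretization of flow in fractured porous media. *Comput. Geosci.* 23 (2019).
18. P. Oswald. *Multilevel Finite Element Approximation*. Teubner, 1994.
19. P. Oswald. On the robustness of the BPX-preconditioner with respect to jumps in the coefficients. *Math. Comp.* 68 (1999).
20. G. Pencheva, I. Yotov. Balancing domain decomposition for mortar mixed finite element methods. *Numer. Linear Algebra Appl.* 10 (2003).
21. R. J. Vanderbei. Symmetric quasidefinite matrices. *SIAM J. Optim.* 5 (1995).
22. J. Xu. The auxiliary space method and optimal multigrid preconditioning techniques for unstructured grids. *Computing* 56 (1996).
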